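# How Many Samples Does One Edge Cost in a Network Obeying Conservation Laws?

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks obeying conservation laws satisfy a balance equation $X=B^*Y$, where $X$ is a vector of injections, $Y$ is a vector of potentials, and $B^*\in\mathbb R^{p\times p}$ has at most $d$ nonzero entries per row. We ask how accurately a single entry of $B^*$ can be estimated from $n$ samples of $Y$, when only the law of $X$ is known and the other edges may be arbitrarily weak. For a Gaussian graphical model of degree $d$, the known answer is $n^{-1/2}+d\log p/n$. We show that a conservation law squares the degree. For well-conditioned networks with $p$ a large polynomial in $d$, the minimax rate is
$$n^{-1/2}+d^2\log p/n .$$
The lower bound holds for $n\ge d^{2+\delta}$, even for resistor networks. A polynomial-time estimator attains it for $n\gtrsim d^3\log p$, and for $n\gtrsim d^2\log p$ under weak coupling. Consequently, the element-wise rate $\sqrt{\log p/n}$ is attainable exactly when $n\gtrsim d^4\log p$. We also show that with $n\le d^{2-\delta}$ samples, no test can tell whether two given nodes are joined by an edge of constant weight.

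## 1 Introduction

Consider a network on the vertex set $[p]$ in which each edge carries a flow proportional to the potential difference across it. Conservation requires the net flow out of each node to equal the injection there. The potentials $Y$ and injections $X$ therefore satisfy the *balance equation*
$$X=B^*Y, \tag{1}$$
where $B^*$ is symmetric and its off-diagonal support is the edge set. In an electric network, $B^*$ is a Laplacian with shunts. In a symmetric structural equation model, $B^*=I-A^*$ for a path matrix $A^*$.

Rayas, Anguluri and Dasarathy [1] posed the problem of learning $B^*$ from samples of $Y$ and the covariance of $X$. Exact recovery of the graph requires every edge to be strong enough to detect. In practice, one often wants to know whether a particular line is in service, or what its conductance is, without assuming anything about the strength of the others. This is the question we study.

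We first comment on what earlier approaches give.

1. *Penalized likelihood.* The $\ell_1$-regularized estimator of [1] is stated to have element-wise error $\sqrt{\log p/n}$ once $n\gtrsim d^2\log p$. This is under incoherence and regularity conditions, with constants that depend on row sums of $B^*$ and its inverse. Later work treats dependent samples [2] and computation [3]. We know of no lower bound for this model that captures the role of $d$.
2. *Methods based on the precision matrix.* One can estimate the precision matrix of $Y$ and post-process it [4]. This matrix has degree up to $d^2$, and [1] attributes a cost of $d^4\log p$ samples to this route.
3. *Gaussian graphical models.* Ren, Sun, Zhang and Zhou [5] proved that one entry of a precision matrix of degree $d$ has minimax rate $n^{-1/2}+d\log p/n$ (see also [6]). Since $B^*$ also has $d$ parameters per row, one might expect the same rate. Their lower bound cannot be applied at degree $d^2$, because a $d^2$-sparse precision matrix need not have a $d$-sparse square root.

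Our contributions are as follows.

- We prove a lower bound of order $\min\{1,\ d^2\log d/n,\ d^{1-\delta}/\sqrt n\}$ for testing one edge, valid for all $n$ and every fixed $\delta>0$. The obstruction is nonlocal: weak edges many hops away change what can be inferred about the edge in question.
- We give a polynomial-time estimator that attains the rate $n^{-1/2}+d^2\log p/n$ and yields confidence intervals. It needs neither incoherence nor a minimum edge weight.
- Together, these results show that $d^4\log p$ is the true sample complexity of the element-wise rate $\sqrt{\log p/n}$ over well-conditioned networks, when $p$ is a large polynomial in $d$.

**Organization of the paper.** Section 2 defines the model. Section 3 states the results and the supporting lemmas. Section 4 lists what remains open. All proofs are in the Appendix.

**Notation.** For a matrix $M$, we write $\|M\|_\infty$ and $\|M\|_1$ for the element-wise norms, and $\|M\|_F$ and $\|M\|_2$ for the Frobenius and operator norms. Let $|M|$ be the element-wise absolute value and $\|M\|_{\rm abs}=\|\,|M|\,\|_2$. This norm is submultiplicative, is monotone in $|M|$, and dominates $\|M\|_2$. The relation $\le$ is element-wise, and $\preceq$ is the semidefinite order. We write $P(B,V)$ for the law of $n$ independent samples from $\mathcal N(0,B^{-1}VB^{-1})$, taken to be an arbitrary fixed law if $B$ is singular. Total variation distance is denoted by TV.

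## 2 Problem Setup

We observe $n$ independent copies of $Y=(B^*)^{-1}X$ with $X\sim\mathcal N(0,I)$. Put $A^*=I-B^*$, $\Theta^*=(B^*)^2$ and $\Sigma^*=(\Theta^*)^{-1}$. For $\gamma\in(0,1)$, define
$$\mathcal B(p,d,\gamma)=\{B=B^{\mathsf T}:\ B\text{ has at most }d\text{ nonzero entries per row},\ \|I-B\|_{\rm abs}\le\gamma\}.$$
Let $\mathcal B_+(p,d,\gamma)$ be the subclass with nonpositive off-diagonal entries. We prove lower bounds over $\mathcal B_+$ and upper bounds over $\mathcal B$.

**Remark 1** (*Networks covered*). The norm condition is a quantitative form of walk-summability [8]. Take any positive definite matrix with nonpositive off-diagonal entries and condition number at most $1/(1-\gamma)$. After division by its largest eigenvalue, it satisfies the condition. Thus all well-conditioned Laplacians with shunts are covered.

**Remark 2** (*Unequal injection variances*). If $X$ has a known diagonal covariance $\Sigma_X$, replace $Y$ by $\Sigma_X^{1/2}Y$ and $B^*$ by $\Sigma_X^{-1/2}B^*\Sigma_X^{-1/2}$. This preserves the graph. Our hard instances arise in this way from resistor networks that share one known diagonal $\Sigma_X$ (see Appendix A.4).

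## 3 A Lower Bound and a Matching Estimator

### 3.1 Statement of main results

**Theorem 1** (Lower bound). *For all $\gamma,\delta\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$, $p\ge d^7$ and $n\ge1$. Let*
$$r=\min\Big\{1,\ \frac{d^2\log d}{n},\ \frac{d^{1-\delta}}{\sqrt n}\Big\}.$$
*Every test of $B^*_{12}=0$ against $|B^*_{12}|\ge cr$ over $\mathcal B_+(p,d,\gamma)$ has worst-case error probabilities that sum to at least $0.9$.*

For $n\le d^{2-2\delta}$ we have $r=1$, so an edge of constant weight cannot be detected. In a well-conditioned Gaussian graphical model, $O(d\log p)$ samples suffice for this task [5]. Theorem 1 also applies to every larger class, including all $d$-sparse matrices with spectrum in $[1-\gamma,1+\gamma]$.

**Theorem 2** (Upper bound). *For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose that either*

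- *(i) $\gamma\le1/5$ and $n\ge Cd^2\log p$, or*
- *(ii) $n\ge Cd^3\log p$.*

*Then a polynomial-time estimator $\widehat B$, which uses $d$ and $\gamma$, satisfies the following for all $B^*\in\mathcal B(p,d,\gamma)$.*

*(a) For each $(i,j)$ and $1\le t\le n/3$, with probability at least $1-2e^{-t}-C/p$,*
$$|\widehat B_{ij}-B^*_{ij}|\le C\big(\sqrt{t/n}+d^2\log p/n\big).$$

*(b) With probability at least $1-C/p$,*
$$\|\widehat B-B^*\|_\infty\le C\big(\sqrt{\log p/n}+d^2\log p/n\big).$$

*(c) If $p\to\infty$ and $d^2\log p=o(\sqrt n)$, then $\sqrt{n/3}\,(\widehat B_{ij}-B^*_{ij})/\widehat\sigma_{ij}$ converges in law to $\mathcal N(0,1)$, for the explicit $\widehat\sigma_{ij}$ given in Appendix A.6.*

Let $\rho_{12}$ be the smallest error in $B^*_{12}$ that an estimator can guarantee with probability $3/4$ over the class. Define $\rho_\infty$ likewise for the element-wise maximum error.

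**Corollary 1** (Minimax rates). *Fix $\gamma,\delta\in(0,1)$ and $\nu\ge7$. Let $d$ be large, $d^7\le p\le d^\nu$ and $n\ge d^{2+\delta}$, and assume (i) or (ii). Over both $\mathcal B$ and $\mathcal B_+$,*
$$\rho_{12}\asymp\frac1{\sqrt n}+\frac{d^2\log p}{n},\qquad \rho_\infty\asymp\sqrt{\frac{\log p}{n}}+\frac{d^2\log p}{n}.$$

Theorems 1 and 2 also give the following thresholds, for every $\gamma<1$, for $d^7\le p\le d^\nu$ and for $n\gg\log p$.

| Goal | Graphical model [5] | Conservation law |
|---|---|---|
| Element-wise error $\sqrt{\log p/n}$ | $n\gtrsim d^2\log p$ | $n\gtrsim d^4\log p$ |
| Error $n^{-1/2}$ for one edge | $n\gtrsim d^2\log^2p$ | $n\gtrsim d^4\log^2p$ |

**Remark 3** (*Comparison with [1]*). There is no formal conflict with [1], whose constants are unbounded on our class. Moreover, condition [A2], as printed in the June 2022 version of [1], cannot hold. Write $\nu_M$ for the maximum absolute row sum. The condition asks that $\nu_{B^*}^2\|\Sigma^*\|_\infty\nu_{\Sigma_X^{-1}}\le1/(4d)$. The identity $I=\Sigma_X^{-1}B^*\Sigma^*B^*$ forces this product to be at least $1$. We use no result of [1].

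### 3.2 Outline of main analysis

The lower bound has three ingredients.

First, take a set of slightly more than $d^2$ nodes. Attach to it a comparable number of further nodes, each by about $d$ edges of weight $w\approx\sqrt{\log d/n}$. These neighbors cannot be located among the $p$ nodes. Their injections nevertheless add up coherently along one direction, and they act there as an unknown source of variance $d^2w^2$.

Second, this source can be offset exactly by changing the network along a chain of layers. The layers shrink geometrically and end at nodes $1$ and $2$. The offset changes $B_{12}$ by order $d^2w^2$.

Third, the offset is dense between consecutive layers, so it violates the degree bound. We replace it by sparse random weights whose moments match. A sparse correction keeps the layer-constant vectors exactly invariant, so that the random weights do not disturb the offset.

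Several of the tools are borrowed. The elimination of nodes is Kron reduction [9], and the second-moment calculation is of the type used in [5]. Moment matching is standard [10], and the idea of hiding a common shift behind sparse contamination appears in [11, 12]. We replace one random object at a time, as in Lindeberg's method.

For the upper bound, we construct a pilot estimate with operator norm error $d\sqrt{\log p/n}$. The proof uses Brouwer's theorem as in [1, 7], but works in the norm $\|\cdot\|_{\rm abs}$. A one-step correction in the spirit of [6] then squares this error.

### 3.3 Supporting lemmas

The first lemma constructs the offset in a network of constant size.

**Lemma 1** (A remote source can imitate an edge). *Fix $L\ge1$ and $\gamma\in(0,1/4]$. There are $m,c_*,C_*>0$ with the following property. For all $0\le s_0\le s_1\le c_*$ there are symmetric $m\times m$ matrices $K^0,K^1$ and levels $\ell:[m]\to\{0,\dots,L\}$, with indices $1,2$ at level $0$ and indices $x_+,x_-$ at level $L$, such that:*

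*(a) $K^\theta_{xy}=0$ if $|\ell(x)-\ell(y)|>1$, and $K^0_{xy}\ge c_*$ for all other pairs outside $\{1,2\}^2$;*

*(b) $\|K^\theta\|_\infty\le\gamma/(2m)$ and $\|K^1-K^0\|_\infty\le C_*s_1$;*

*(c) $K^0_{12}=0$ and $K^1_{12}\ge c_*(s_1-s_0)$;*

*(d) $P(I-K^\theta-H^\theta,\ I+H^\theta)$ does not depend on $\theta\in\{0,1\}$, where*
$$H^\theta=s_1b_+b_+^{\mathsf T}+s_\theta b_-b_-^{\mathsf T},\qquad b_\pm=(e_{x_+}\pm e_{x_-})/\sqrt2 .$$

The second lemma replaces a weakly attached neighbor at an unknown location by its average effect.

**Lemma 2** (Hidden neighbor). *There are absolute constants $c_0,C_0,C$ with the following property. Let $B,V$ be symmetric matrices indexed by a set $U$, with eigenvalues in $[1/2,2]$. Let $h\in\mathbb R^U$ be random, with at most $k$ nonzero entries, each at most $w$ in magnitude. Put $\Gamma=\mathbb E hh^{\mathsf T}$, and let $\omega$ be the size of the intersection of the supports of two independent copies of $h$. Suppose that*
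$$\sqrt n\,kw^2\le c_0,\qquad \mathbb E\exp\{(1+C_0nw^2)\omega\}\le3 .$$
*Let $i$ be uniform on $[N]$ and independent of $h$. Then the mixture*
$$\mathbb E\,P\left(\begin{pmatrix}B&-he_i^{\mathsf T}\\-e_ih^{\mathsf T}&I_N\end{pmatrix},\ V\oplus I_N\right)$$
*is within $C(N^{-1/2}+\sqrt n\,kw^4+nw^4)$ in total variation of $P\big((B-\Gamma)\oplus I_N,\ (V+\Gamma)\oplus I_N\big)$.*

**Lemma 3** (Moment matching). *Let $B,D$ be symmetric, with the eigenvalues of $B$ in $[1/2,2]$. Let $z,z'\in[-\Lambda,\Lambda]$ be random variables with the same first $j$ moments. If $\zeta=10\sqrt n\,\Lambda\|D\|_F\le1/2$, then*
$$\mathrm{TV}\big(\mathbb E P(B+zD,I),\ \mathbb E P(B+z'D,I)\big)\le4\zeta^{j+1}.$$

The last lemma is used for the upper bound. Define
$$f_1(x)=\tfrac12\big((1-x)^{-2}-1\big),\qquad f_2(x)=x-\tfrac12x^2 .$$
Then $f_1(A^*)=(\Sigma^*-I)/2$ and $f_2(A^*)=(I-\Theta^*)/2$. For $f\in\{f_1,f_2\}$ with antiderivative $F$, and a symmetric matrix $Z$, consider the convex program
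$$\widetilde A=\operatorname*{arg\,min}_{A=A^{\mathsf T},\ \|A\|_2\le(1+\gamma)/2}\ \operatorname{Tr}F(A)-\operatorname{Tr}(ZA)+\lambda\|A\|_1 . \tag{2}$$

**Lemma 4** (Control of the pilot). *Let $f=f_1$ and $\gamma\le1/5$, or let $f=f_2$ and $\gamma<1$. There are $c,C$ depending only on $\gamma$ with the following property. If $Z=f(A^*)+W+R$, with $\|W\|_\infty\le\lambda$ and $d\lambda+\|R\|_{\rm abs}\le c$, then*
$$\|\widetilde A-A^*\|_{\rm abs}\le C(d\lambda+\|R\|_{\rm abs}).$$

## 4 Discussions and Future Work

A conservation-law network of degree $d$ has as many parameters as a graphical model of degree $d$. For inference on one edge, however, it behaves like a graphical model of degree $d^2$. The cause is weak edges elsewhere in the network, so Theorem 1 does not restrict exact recovery when every edge is strong.

Several gaps remain.

- The logarithms in the two bounds match only when $p$ is polynomial in $d$.
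- The window $n=d^{2\pm o(1)}$ is unresolved.
- For $\gamma>1/5$ we have no matching upper bound below $d^3\log p$.
- The upper bound assumes independent injections.
- The constant in Theorem 1 deteriorates rapidly as $\delta\to0$, and the condition $p\ge d^7$ is not optimized. The theorem describes worst-case scaling and does not predict errors on small benchmark grids.

## Appendix

**Overview.** We prove Lemmas 1–3 and Theorem 1, and then Lemma 4, Theorem 2 and Corollary 1. We repeatedly use the following consequence of Pinsker's inequality. For covariances with eigenvalues in a fixed compact subset of $(0,\infty)$,
$$\mathrm{TV}\big(\mathcal N(0,\Sigma)^{\otimes n},\mathcal N(0,\Sigma')^{\otimes n}\big)\le C\sqrt n\,\|\Sigma-\Sigma'\|_F. \tag{3}$$

### A.1 Proof of Lemma 1

Put $m_0=3^L$, $m=2m_0$ and $\alpha=\gamma/(2m)$. Let $v=\mathbf 1/\sqrt{m_0}\in\mathbb R^{m_0}$. Let $G$ be diagonal with distinct positive entries $g_i$ and $\|G^{-1}-I\|_2\le\alpha/4$. Define
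$$M(s)=G^{-1}\big(G(I+svv^{\mathsf T})G\big)^{1/2}G^{-1},\qquad B(s)=M(s)+svv^{\mathsf T}.$$
Then
$$M(s)G^2M(s)=I+svv^{\mathsf T}. \tag{4}$$
Differentiating at $0$ gives $M'(0)_{ij}=1/(m_0(g_i+g_j))$. This matrix is positive definite, being a multiple of the Gram matrix of the linearly independent functions $e^{-g_it}$ on $(0,\infty)$. Hence, for a small $c_*\le\alpha/4$, a suitable $C_*$ and all $s\in[0,c_*]$,
$$2c_*I\preceq B'(s)\preceq C_*I,\qquad \|B(s)-I\|_2\le\alpha/2 .$$

Next we make $B(s_0)$ and $B(s_1)$ simultaneously block tridiagonal, as in the block Lanczos process. Set $W_0=\operatorname{span}(v)$ and $W_L=\mathbb R^{m_0}$, and let
$$W_j=W_{j-1}+B(s_0)W_{j-1}+B(s_1)W_{j-1}\qquad(0<j<L).$$
Choose an orthonormal basis adapted to this flag. Give $v$ level $L$, and give the basis vectors in $W_j\cap W_{j-1}^\perp$ level $L-j$. Since $\dim W_{L-1}\le3^{L-1}$, some basis vector $e$ has level $0$.

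Let $E^\theta$ be the matrix of $I-B(s_\theta)$ in this basis. It is symmetric and maps $W_j$ into $W_{j+1}$. So its entries vanish between levels that differ by more than one.

Let $\Pi$ have entry $\alpha$ between levels that differ by at most one, and $0$ elsewhere, except that $\Pi_{ee}=E^0_{ee}$. Put
$$K^\theta=\frac12\begin{pmatrix}\Pi+E^\theta&\Pi-E^\theta\\ \Pi-E^\theta&\Pi+E^\theta\end{pmatrix}.$$
Let $1,2$ be the two copies of $e$, and let $x_\pm$ be the two copies of $v$. Claims (a) and (b) are immediate. Claim (c) holds because $K^\theta_{12}=\frac12e^{\mathsf T}(B(s_\theta)-B(s_0))e$.

For (d), decompose $\mathbb R^m$ into vectors $(y,y)$ and vectors $(y,-y)$. Both subspaces are invariant. On the first, $K^\theta$ and $H^\theta$ act as $\Pi$ and $s_1vv^{\mathsf T}$, which do not depend on $\theta$. On the second, $I-K^\theta-H^\theta$ acts as $M(s_\theta)$ and $I+H^\theta$ acts as $I+s_\theta vv^{\mathsf T}$. By (4), the covariance there is $G^2$ for both values of $\theta$. ∎

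### A.2 Proof of Lemma 2

All constants in this proof are absolute. Put $\kappa=kw^2$, so that $\|h\|^2\le\kappa$ and $n\kappa^2\le c_0^2$. Primes denote independent copies. For any function $\phi$ with $|\phi|\le1$,
$$\|\mathbb E\,\phi(h)h^{\otimes j}\|^2=\mathbb E\,\phi(h)\phi(h')\langle h,h'\rangle^j\le w^{2j}\,\mathbb E\,\omega^j, \tag{5}$$
where the norm on tensors is Euclidean. For $j\le4$, the right side is at most $Cw^{2j}$.

*The covariance.* Let $G=B^{-1}$ and $\Sigma=GVG$. Let $x$ and $y$ be the injection and potential at the attached node. The balance equations give
$$Y_U=GX_U+Ghy,\qquad y=\phi_1(x+h^{\mathsf T}GX_U),\qquad \phi_1=(1-h^{\mathsf T}Gh)^{-1}.$$
Put $\phi_2=\operatorname{Var}(y)=\phi_1^2(1+h^{\mathsf T}\Sigma h)$. Both $\phi_1$ and $\phi_2$ equal $1+O(\kappa)$. Given $h$,
$$\operatorname{Cov}(Y_U,y)=\phi_1\Sigma h+\phi_2Gh,\qquad \operatorname{Cov}(Y_U)=\Sigma+D(h),$$
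where
$$D(h)=\phi_1(Ghh^{\mathsf T}\Sigma+\Sigma hh^{\mathsf T}G)+\phi_2Ghh^{\mathsf T}G .$$

Let $\bar\Sigma=\Sigma+\mathbb E D(h)$. By (5) with $j=2$, it is within $C\kappa w^2$ in Frobenius norm of
$$\Sigma+G\Gamma\Sigma+\Sigma\Gamma G+G\Gamma G .$$
The same is true of $(B-\Gamma)^{-1}(V+\Gamma)(B-\Gamma)^{-1}$, by the Neumann series and the bound $\|\Gamma\|_2\|\Gamma\|_F\le C\kappa w^2$. By (3), at a cost of $C\sqrt n\,\kappa w^2$ we may compare the mixture with $\mathcal N(0,\bar\Sigma\oplus I_N)^{\otimes n}$ instead.

*The second moment.* Whiten by $\bar\Sigma\oplus I_N$, and write the covariance given $(h,i)$ as $I+M$. Then $\|M\|_F^2\le C\kappa$. Gaussian integration gives
$$1+\chi^2=\mathbb E\det(I-MM')^{-n/2}.$$
For $\|M\|_2,\|M'\|_2\le1/2$, the logarithmic series gives
$$-\log\det(I-MM')\le\operatorname{Tr}(MM')+\|MM'\|_F^2 . \tag{6}$$

*Case $i\ne i'$.* Integrating out the $N$ new coordinates replaces $M$ by its $U\times U$ block
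$$M_0=\widetilde D-\mathbb E\widetilde D,\qquad \widetilde D=\bar\Sigma^{-1/2}D(h)\bar\Sigma^{-1/2}.$$
We have $\|M_0\|_F\le C\kappa$. The matrix $\widetilde D$ is a sum of three terms $\phi(h)Q_1hh^{\mathsf T}Q_2$, with $\phi$ bounded and $Q_1,Q_2$ deterministic and bounded in operator norm. So $\widetilde D^2$ is a sum of nine such terms with $|\phi|\le C\kappa$.

Centering decreases second-moment matrices in the semidefinite order, and hence in Frobenius norm. Using (5) with $j=2$ and $j=4$, we get
$$\mathbb E\|M_0M_0'\|_F^2=\|\mathbb EM_0^2\|_F^2\le\|\mathbb E\widetilde D^2\|_F^2\le C\kappa^2w^4,$$
$$\mathbb E(\operatorname{Tr}M_0M_0')^2\le\|\mathbb E\operatorname{vec}(\widetilde D)\operatorname{vec}(\widetilde D)^{\mathsf T}\|_F^2\le Cw^8 .$$
Also $\mathbb E\operatorname{Tr}M_0M_0'=0$.

Let $\xi=\frac n2\operatorname{Tr}M_0M_0'+\frac n2\|M_0M_0'\|_F^2$. Each summand is at most $Cn\kappa^2\le1/2$ in magnitude. By (6), this case contributes at most
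$$\mathbb Ee^\xi\le1+\mathbb E\xi+\mathbb E\xi^2\le1+C(n\kappa^2w^4+n^2w^8).$$

*Case $i=i'$.* This case has probability $1/N$. The column of $M$ that links $U$ to node $i$ is $Th+O(\kappa^{3/2})$, where $T=\bar\Sigma^{-1/2}(\Sigma+G)$. The diagonal blocks of $M$ are $O(\kappa)$ in Frobenius norm. The right side of (6) is therefore $2\langle Th,Th'\rangle+O(\kappa^2)$.

Take $C_0\ge\|T\|_2^2$. Then (5) gives
$$\mathbb Ee^{n\langle Th,Th'\rangle}=\sum_{j\ge0}\frac{n^j}{j!}\|T^{\otimes j}\mathbb Eh^{\otimes j}\|^2\le\mathbb Ee^{C_0nw^2\omega}\le3 .$$
Since $n\kappa^2\le c_0^2$, this case contributes at most $C/N$.

Thus $\chi^2\le C(1/N+n\kappa^2w^4+n^2w^8)$, and the claim follows from $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

### A.3 Proof of Lemma 3

The density
$$p_z(y_1,\dots,y_n)\propto\det(B+zD)^n\exp\Big\{-\frac12\sum_i y_i^{\mathsf T}(B+zD)^2y_i\Big\}$$
is entire in $z$, since the omitted constant does not depend on $z$. Let $z=s+\mathrm it$ with $|z|\le R=1/(10\sqrt n\|D\|_F)$. Put $B_s=B+sD\succeq0.4I$. Gaussian integration gives
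$$\|p_z\|_{L^1}=\left(\frac{|\det(B_s+\mathrm itD)|^2}{\det(B_s^2-t^2D^2)}\right)^{n/2}.$$
We have $t^2\|B_s^{-1}\|_2^2\|D\|_F^2\le1/(16n)$. After division by $\det B_s^2$, the numerator is thus at most $e^{1/(16n)}$ and the denominator is at least $1-1/(16n)$. So $\|p_z\|_{L^1}\le2$.

By Cauchy's formula, the $i$th Taylor coefficient of $p_z$ has $L^1$ norm at most $2R^{-i}$. The terms with $i\le j$ cancel between the two mixtures. Hence $\mathrm{TV}\le2\sum_{i>j}(\Lambda/R)^i\le4\zeta^{j+1}$. ∎

### A.4 Proof of Theorem 1

Decreasing $\gamma$ or $\delta$ strengthens the statement. So assume that $\gamma\le1/4$ and that $1/\delta\ge2$ is an integer. Below, $\eta$ is a small constant, and $C$ depends on $\gamma$ and $\delta$ but not on $\eta$. Terms $o(1)$ vanish as $d\to\infty$, uniformly in $n$ and $p$. Set
$$q=\lfloor d^{\delta/4}\rfloor,\quad L=8/\delta+2,\quad a=q^L,\quad N=\lfloor d^7/(2a)\rfloor,$$
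$$k=\lfloor d/4\rfloor,\quad w^2=\eta r/k^2,\quad \Lambda=q^{-2}n^{-1/2}.$$
For large $d$ we have $d^{2+\delta/2}/2\le a\le d^{2+\delta/2}$. Apply Lemma 1 with $s_0=kw^2/2$ and $s_1=k^2w^2/2=\eta r/2$.

**Step 1: Layers.** Replace each $x\in[m]$ by a set of nodes $U_x=[q]^{\ell(x)}$, of size $a_x$. Thus $1$ and $2$ remain single nodes. Let $u_x=\mathbf 1_{U_x}/\sqrt{a_x}$ and $\mathcal R=\operatorname{span}\{u_x:x\in[m]\}$. From now on, a *pair* is an ordered pair $(x,y)$ with $|\ell(x)-\ell(y)|\le1$, and $x=y$ is allowed.

For $Z\in\mathbb R^{U_x\times U_y}$, define
$$[Z]=\max\Big\{\sqrt{a_x/a_y}\,\max_i\sum_j|Z_{ij}|,\ \ \sqrt{a_y/a_x}\,\max_j\sum_i|Z_{ij}|\Big\}.$$
Let $T_{xy}$ be the identity if $\ell(x)=\ell(y)$. Let it be $I\otimes\mathbf 1_q^{\mathsf T}/\sqrt q$ if $\ell(y)=\ell(x)+1$, and put $T_{yx}=T_{xy}^{\mathsf T}$.

On $U_x$, let $J_i$ be the matrix that averages over the $i$th coordinate. Let $\bar J_x$ be the average of $I,J_1,\dots,J_{\ell(x)}$, and put $\bar T_{xy}=\bar J_xT_{xy}\bar J_y$. Both $T_{xy}$ and $\bar T_{xy}$ are nonnegative and map $u_y$ to $u_x$, and their transposes map $u_x$ to $u_y$. In particular, $[\bar T_{xy}]=1$. Each row and column of $\bar T_{xy}$ has at most $Cq^3$ nonzero entries.

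**Step 2: A sparse correction.** For $f\in\mathbb R^{U_x}$, put
$$f_i=(I-J_i)J_{i-1}\cdots J_1f,\qquad \Phi(f)=\sum_{i=1}^{\ell(x)}\operatorname{diag}(f_i)J_i .$$
By telescoping, $\Phi(f)\mathbf 1$ is $f$ minus its mean. Also $\mathbf 1^{\mathsf T}\Phi(f)=0$, because $J_if_i=0$. Define the linear map
$$\Psi(Z)=Z-\Phi(\sqrt{a_x}\,Zu_y)\,T_{xy}-T_{xy}\,\Phi(\sqrt{a_y}\,Z^{\mathsf T}u_x)^{\mathsf T}.$$
Then
$$\Psi(Z)u_y=(u_x^{\mathsf T}Zu_y)u_x,\qquad \Psi(Z)^{\mathsf T}u_x=(u_x^{\mathsf T}Zu_y)u_y,\qquad \Psi(\mathbf 1\mathbf 1^{\mathsf T})=\mathbf 1\mathbf 1^{\mathsf T}. \tag{7}$$

The two arguments of $\Phi$ have entries at most $[Z]$ in magnitude. Moreover, $|\Phi(f)|\le C\|f\|_\infty\bar J_x$, $I\le C\bar J_x$ and $\|\Phi(f)\|_F\le L\|f\|_2$. Therefore
$$|\Psi(Z)-Z|\le C[Z]\,\bar T_{xy},\qquad \|\Psi(e_ie_j^{\mathsf T})\|_F\le C\sqrt q . \tag{8}$$

**Step 3: Random weights.** For each pair, put
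$$\tau=\tau_{xy}=(K^1_{xy}-K^0_{xy})/\sqrt{a_xa_y},\qquad\text{so that}\quad |\tau|\le C\eta r/\sqrt{a_xa_y}.$$
We define laws $\mu^0_{xy},\mu^1_{xy}$ on $[0,\infty)$. Superscripts $\pm$ denote positive and negative parts.

Call the pair *small* if $\max(a_x,a_y)\le d/q$. In this case, let $\mu^0$ and $\mu^1$ be the point masses at $\tau^-$ and $\tau^+$.

Otherwise, call the pair *large*. Then $\sqrt{a_xa_y}\ge dq^{-3/2}$. Since $r\le dq^{-4}/\sqrt n$, we have $|\tau|\le\Lambda/4$ for large $d$. Take equally spaced points $t_0,\dots,t_{2L}$ from $\Lambda/4$ to $\Lambda/2$. Lagrange interpolation gives coefficients $\alpha_i$ such that
$$g(\tau)-g(0)=\sum_i\alpha_ig(t_i)$$
for all polynomials $g$ of degree at most $2L$. They satisfy $\sum_i\alpha_i=0$ and $\sum_i|\alpha_i|\le C|\tau|/\Lambda$. Define
$$\mu^0\propto\delta_0+\sum_i\alpha_i^-\delta_{t_i-\tau},\qquad \mu^1\propto\delta_0+\sum_i\alpha_i^+\delta_{t_i},$$
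where $\delta_t$ is the point mass at $t$. The two normalizing constants agree. Both laws are supported on $[0,\Lambda]$ and put mass at most $C|\tau|/\Lambda$ away from zero. The law $\mu^0$, shifted by $\tau$, has the same first $2L$ moments as $\mu^1$.

Let $Z^\theta=(Z^\theta_{xy})$ be an array of $U_x\times U_y$ blocks with independent entries drawn from $\mu^\theta_{xy}$. Take $Z^0$ and $Z^1$ independent. Put $Z^*_{xy}=Z^0_{xy}+\tau_{xy}\mathbf 1\mathbf 1^{\mathsf T}$, and let $\bar z_{xy}\le C|\tau_{xy}|$ be the mean of $\mu^0_{xy}$. For an array $Z$, let $A(Z)$ be the symmetric part of the matrix whose block at each pair is
$$\big(K^0_{xy}-\sqrt{a_xa_y}\,\bar z_{xy}\big)\bar T_{xy}+\Psi(Z_{xy}), \tag{9}$$
and whose other blocks are zero.

**Step 4: Hidden neighbors.** Identify $U_{x_+}\cup U_{x_-}$ with $[a]\times\{+,-\}$. Let $\mathcal I$ be a uniform $k$-subset of $[a]$, and set
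$$h=w\sum_{i\in\mathcal I}e_{(i,\sigma_i)} .$$
For $\theta=0$, the $\sigma_i$ are independent fair signs. For $\theta=1$, they all equal one fair sign. Write $\Gamma_\theta=\mathbb Ehh^{\mathsf T}$.

Create $a$ pools of $N$ nodes each. Independently in each pool, choose a uniform node and attach it with weights $h$. Pad with isolated nodes up to $p$, which is possible because $ma+aN\le d^7$. Let $A(Z,\theta)$ be $A(Z)$ together with these edges. The two priors are the laws of
$$B^\theta=I-A(Z^\theta,\theta),\qquad\theta\in\{0,1\}.$$

**Step 5: The priors lie in the class.** Consider the number of nonzero entries in each row and column of each large block of $Z^0$ and $Z^1$. Consider also the number of hidden neighbors of each node, under each $\theta$. These counts are binomial. Let $\mathcal E$ be the event that each is at most twice its mean plus $q$. By Chernoff's bound, $\mathbb P(\mathcal E^c)\le Cae^{-q/2}$.

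On $\mathcal E$, a row of a large block has at most
$$C\eta r\sqrt{a_y/a_x}/\Lambda+q\le Cdq^{-3/2}+q$$
nonzero entries, each at most $\Lambda$. The analogous bound holds for columns. Each node has at most $2k$ hidden neighbors. By (8), each row of $B^\theta$ therefore has at most $2k+C(d/q+q^3)\le d$ nonzero entries.

Now let $Z$ be any array whose entries are each taken from $Z^0$, $Z^1$, $Z^*$ or zero. On $\mathcal E$, the same counts give $[Z_{xy}]\le\beta:=C(\eta+q^{-1/2})$. So each block (9) has $[\,\cdot\,]$-norm at most $\gamma/(2m)+C\beta$.

Let $\psi$ equal $a_x^{-1/2}$ on $U_x$, and $a^{-1/2}$ on all remaining nodes. Since $kw\le\sqrt\eta$, for small $\eta$ and large $d$ we have
$$|A(Z,\theta)|\,\psi\le(\gamma/2+C\beta+2kw)\,\psi\le\gamma\psi . \tag{10}$$
The Schur test gives $\|A(Z,\theta)\|_{\rm abs}\le\gamma$. This remains true if some hidden edges are deleted.

For $Z=Z^\theta\ge0$, each block (9) outside $\{1,2\}^2$ is at least $(c_*-C\beta)\bar T_{xy}\ge0$. The pair $(1,2)$ is small, and (9) gives $B^\theta_{12}=-K^\theta_{12}$. Hence, on $\mathcal E$,
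$$B^\theta\in\mathcal B_+(p,d,\gamma),\qquad B^0_{12}=0,\qquad |B^1_{12}|\ge c_*\eta r/4 .$$

By (10), the matrix $\operatorname{diag}(\psi)B^\theta\operatorname{diag}(\psi)$ also has positive row sums, so it is a Laplacian with shunts. This justifies Remark 2, with $\Sigma_X=\operatorname{diag}(\psi)^2$.

It remains to show that the two mixtures are within $o(1)$ in total variation. In Steps 6 and 7 we replace one random object at a time, conditionally on all the others. The eigenvalue hypotheses of Lemmas 2 and 3 concern only the conditioned variables. They hold whenever $\mathcal E$ does, by (10) and the bound $\|a\Gamma_\theta\|_2\le s_1\le1/4$ (see Step 8). Their failure costs at most $\mathbb P(\mathcal E^c)$ per replacement. There are polynomially many replacements in $d$, so this costs $o(1)$ in total.

**Step 6: Replacing $Z^1$ by $Z^*$.** The two arrays agree on small pairs. On large pairs, their entries have $2L$ matching moments and lie in $[-\Lambda,\Lambda]$. The matrix $A(Z,1)$ is affine in each entry, with a direction of Frobenius norm at most $C\sqrt q$ by (8).

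Lemma 3 applies with $\zeta\le Cq^{-3/2}$, so each replacement costs at most $Cq^{-3L}$. There are at most $m^2q^{2L}$ entries. Thus we may replace $B^1$ by $I-A(Z^*,1)$ at a cost of $o(1)$.

**Step 7: Removing the hidden neighbors.** We have $\omega\le|\mathcal I\cap\mathcal I'|$. For $t\ge0$,
$$\mathbb E(1+t)^{|\mathcal I\cap\mathcal I'|}=\sum_jt^j\binom kj^2\Big/\binom aj\le e^{tk^2/a}.$$
Also $nw^2\le25\eta\log d$ and $k^2/a\le d^{-\delta/2}/8$. So the overlap condition of Lemma 2 holds once $25C_0\eta\le\delta/2$. The other condition holds because $\sqrt n\,kw^2\le5d^{-\delta}$.

Apply Lemma 2 to the $a$ pools in turn, each time counting the other pools as part of $U$. Since $r\le1$ and $\sqrt n\,r\le d^{1-\delta}$, the total cost is
$$Ca\big(N^{-1/2}+\sqrt n\,kw^4+nw^4\big)\le C\big(d^{-1/2+3\delta/4}+d^{-\delta/2}+d^{-3\delta/2}\big)=o(1).$$
We are left to compare, conditionally on $Z^0$, the Gaussian laws
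$$P\big(I-A(Z^0)-a\Gamma_0,\ I+a\Gamma_0\big)\quad\text{and}\quad P\big(I-A(Z^*)-a\Gamma_1,\ I+a\Gamma_1\big). \tag{11}$$

**Step 8: Comparing the Gaussian laws.** Use the coordinates $(e_{(i,+)}\pm e_{(i,-)})/\sqrt2$. The matrix $a\Gamma_\theta$ has no cross terms between the sums and the differences. On the sums, and also on the differences when $\theta=1$, it equals
$$\frac{w^2}{2}\Big(kI+\frac{k(k-1)}{a-1}(\mathbf 1\mathbf 1^{\mathsf T}-I)\Big).$$
On the differences when $\theta=0$, it equals $(kw^2/2)I$. Hence $a\Gamma_\theta$ has norm $s_1$, preserves $\mathcal R$, and acts on $\mathcal R$ as the matrix $H^\theta$ of Lemma 1. On $\mathcal R^\perp$, the two matrices $a\Gamma_\theta$ differ by at most $s_1/\sqrt{a-1}$ in Frobenius norm.

By (7), both $A(Z^0)$ and $A(Z^*)$ preserve $\mathcal R$, and
$$A(Z^*)-A(Z^0)=\sum_{x,y}(K^1_{xy}-K^0_{xy})u_xu_y^{\mathsf T}.$$
So they agree on $\mathcal R^\perp$. On $\mathcal R$ they act as $K^0+\Xi$ and $K^1+\Xi$, where $\Xi$ is the symmetric part of the matrix with entries
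$$u_x^{\mathsf T}Z^0_{xy}u_y-\sqrt{a_xa_y}\,\bar z_{xy}.$$
Each such entry has mean zero and variance at most $\Lambda^2$. Thus $\mathbb E\|\Xi\|_F\le m\Lambda$.

By Lemma 1(d), the two covariances in (11) would agree on $\mathcal R$ if $\Xi$ were zero. On $\mathcal E$, the full covariances therefore differ by at most $C(\|\Xi\|_F+r/\sqrt a)$ in Frobenius norm. By (3), the expected distance between the laws in (11) is at most
$$C\sqrt n\,(\Lambda+r/\sqrt a)+\mathbb P(\mathcal E^c)=o(1).$$

So the two mixtures are within $o(1)$. Conditioning on $\mathcal E$ changes each of them by $o(1)$. The theorem follows with $c=c_*\eta/4$. ∎

### A.5 Proof of Lemma 4

Write $f(x)=x+g(x)$ with $g(x)=\sum_{j\ge2}g_jx^j$. The quantity $\sum_jj|g_j|\gamma^{j-1}$ equals $(1-\gamma)^{-3}-1$ for $f_1$, and $\gamma$ for $f_2$. In both cases it is less than $1$. Choose $\gamma'\in(\gamma,(1+\gamma)/2)$ such that $\vartheta=\sum_jj|g_j|(\gamma')^{j-1}<1$. By submultiplicativity,
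$$\|g(A)-g(A^*)\|_{\rm abs}\le\vartheta\|A-A^*\|_{\rm abs}\qquad\text{whenever }\|A\|_{\rm abs}\le\gamma'.$$

Let $\mathcal T(A)$ be the element-wise soft thresholding of $Z-g(A)$ at level $\lambda$. Then
$$|\mathcal T(A)-A^*|\le|R|+|g(A)-g(A^*)|+2\lambda\,\mathbf 1\{A^*\ne0\},$$
and the indicator matrix has operator norm at most $d$.

Put $\varepsilon=(\|R\|_{\rm abs}+2d\lambda)/(1-\vartheta)$. If $c$ is small, then $\varepsilon\le\gamma'-\gamma$. The continuous map $\mathcal T$ then sends the set of symmetric $A$ with $\|A-A^*\|_{\rm abs}\le\varepsilon$ into itself. By Brouwer's theorem, it has a fixed point $A$ there.

The fixed-point equation says that $Z-f(A)\in\lambda\,\partial\|A\|_1$. Since $f$ is strictly increasing on $(-1,1)$, the objective in (2) is strictly convex. So $A$ is its unique minimizer. ∎

### A.6 Proof of Theorem 2

Put $\epsilon=\sqrt{\log p/n}$, and split the data into three equal parts, ignoring rounding. Constants depend only on $\gamma$. We use two published facts.

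- **Hanson–Wright inequality** [13]. Let $S$ be the sample covariance of $n'$ samples, and let $Q$ be independent of them. For $t\le n'$, with probability at least $1-2e^{-t}$,
$$|\operatorname{Tr}Q(S-\Sigma^*)|\le C\|Q\|_F\sqrt{t/n'}. \tag{12}$$
- **Theorem 3 of [5].** Suppose that a precision matrix $\Theta$ has eigenvalues in a fixed compact subset of $(0,\infty)$ and at most $s\le cn/\log p$ nonzero entries per row. Then a scaled-lasso estimator satisfies $\|\widehat\Theta-\Theta\|_\infty\le C(\epsilon+s\epsilon^2)$ with probability $1-O(1/p)$.

**The pilot.** From the first two parts we construct $\widetilde A$ such that, with probability $1-O(1/p)$,
$$\|\widetilde A-A^*\|_{\rm abs}\le Cd\epsilon. \tag{13}$$

In case (i), solve (2) with $f_1$, $Z=(S-I)/2$ and $\lambda=C\epsilon$. Then (12), a union bound and Lemma 4 give (13).

In case (ii), compute $\widehat\Theta$ from the first part, noting that $\Theta^*$ has row sparsity $s\le d^2$. Solve (2) with $f_2$, $Z=(I-\widehat\Theta)/2$ and $\lambda=C(\epsilon+d^2\epsilon^2)$. By Lemma 4, the solution $A_0$ has error at most $C(d\epsilon+d^3\epsilon^2)$. If $n\ge d^4\log p$, this is (13).

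Otherwise, the error of $A_0$ is at most a small constant $\varepsilon_0$, and we refine it using the second part. Suppose that $A_t$ has error at most $2^{-t}\varepsilon_0$. Let $S_t$ be the sample covariance of $n_t=\lceil C_14^td^2\log p\rceil$ fresh samples. With $\Theta_t=(I-A_t)^2$ and $D_t=\Theta_t-\Theta^*$, put
$$Z_t=\tfrac12(I-2\Theta_t+\Theta_tS_t\Theta_t)=f_2(A^*)+\tfrac12\Theta_t(S_t-\Sigma^*)\Theta_t+\tfrac12D_t\Sigma^*D_t .$$
By (12), the middle term is element-wise at most $\lambda_t=C\sqrt{\log p/n_t}$ with probability $1-O(p^{-2})$. Since $\|\Sigma^*\|_{\rm abs}\le(1-\gamma)^{-2}$, the last term has $\|\cdot\|_{\rm abs}$-norm at most $C4^{-t}\varepsilon_0^2$.

Let $A_{t+1}$ solve (2) with $f_2$, $Z_t$ and $\lambda_t$. By Lemma 4, its error is at most $2^{-t-1}\varepsilon_0$, provided that $\varepsilon_0$ is small and $C_1$ is large. Stop at the first $t$ for which too few samples remain. At that point $2^{-t}\le Cd\epsilon$ and $t\le C\log p$. This proves (13).

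**The correction.** Put $\widetilde B=I-\widetilde A$ and $\widetilde\Theta=\widetilde B^2$, and define $\mathcal L(H)=\widetilde BH+H\widetilde B$. Since $\widetilde B\succeq\frac{1-\gamma}2I$, the self-adjoint map
$$\mathcal L^{-1}(E)=\int_0^\infty e^{-t\widetilde B}Ee^{-t\widetilde B}\,dt$$
is bounded in both the operator and Frobenius norms. With $S$ computed from the third part, define
$$\widehat B=\widetilde B+\mathcal L^{-1}(\widetilde\Theta-\widetilde\Theta S\widetilde\Theta).$$

Let $\Delta=\widetilde B-B^*$ and $D=\widetilde\Theta-\Theta^*=\mathcal L(\Delta)-\Delta^2$. Since $\widetilde\Theta\Sigma^*\widetilde\Theta-\widetilde\Theta=D+D\Sigma^*D$, we have
$$\widehat B-B^*=\mathcal L^{-1}(\Delta^2-D\Sigma^*D)-\mathcal L^{-1}\big(\widetilde\Theta(S-\Sigma^*)\widetilde\Theta\big).$$
By (13), the first term has operator norm at most $Cd^2\log p/n$. The $(i,j)$ entry of the second term is $-\operatorname{Tr}Q_{ij}(S-\Sigma^*)$, where
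$$Q_{ij}=\widetilde\Theta\,\mathcal L^{-1}(E_{ij})\,\widetilde\Theta,\qquad E_{ij}=\tfrac12(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}),\qquad \|Q_{ij}\|_F\asymp1 .$$
Parts (a) and (b) follow from (12) and a union bound.

For (c), condition on the pilot. The entry above is then an average of $n/3$ independent centered quadratic forms. They have bounded third moments and variance $2\|(B^*)^{-1}Q_{ij}(B^*)^{-1}\|_F^2\asymp1$. By (13), this variance is consistently estimated by
$$\widehat\sigma_{ij}^2=2\|\widetilde B\,\mathcal L^{-1}(E_{ij})\,\widetilde B\|_F^2 .$$
The Berry–Esseen theorem and Slutsky's lemma complete the proof. ∎

### A.7 Proof of Corollary 1

The upper bounds follow from Theorem 2.

For the lower bounds, apply Theorem 1 with $\delta/3$ in place of $\delta$. For $n\ge d^{2+\delta}$ and large $d$, we have $r=d^2\log d/n\asymp d^2\log p/n$. An estimator with error below $cr/2$ with probability $3/4$ would give a test whose errors sum to at most $1/2$. Hence both rates are at least $cr/2$.

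For the remaining terms, consider the single-edge matrices $I-t(e_1e_j^{\mathsf T}+e_je_1^{\mathsf T})$, with $j\ge2$ and small $t\ge0$. They lie in $\mathcal B_+$, and their sample laws have Kullback–Leibler divergence $O(nt^2)$ from that of $I$. Le Cam's two-point bound gives $\rho_{12}\gtrsim n^{-1/2}$, and Fano's inequality gives $\rho_\infty\gtrsim\sqrt{\log p/n}$. ∎
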